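# Sufficient decrease tests in the subgradient method: a loss of accuracy that can be exponential in the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the subgradient method for a convex, $L$-Lipschitz function on $\mathbb R^n$ that attains its minimum. Steps of size $\tau$ are always allowed, and longer steps must pass a sufficient decrease test with constant $c\in(0,1)$. The asymptotic error is at most $2^nc^{1-n}\tau L^2$. This is sharp up to the factor $2^n$ when the tested steps may use $\varepsilon$-subgradients. With exact gradients and $c\le10^{-3}$, Armijo backtracking from a large enough trial step down to $\tau$ can cycle in dimension $2m+4$, with error at least $\frac1{100}(600c)^{-m}\tau L^2$ at every iterate.

## 1 Introduction

### 1.1 Background

On a convex, $L$-Lipschitz function, the subgradient method with constant step size $\tau$ brings the best function value asymptotically within $\tau L^2/2$ of the minimum (see [9]). The method is slow, and a line search is the obvious remedy. A line search alone can stall: Asl and Overton [2] show that Armijo–Wolfe steps may converge to a nonoptimal point of a very simple convex function.

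Teel [10] proves practical stability of subgradient and quasi-Newton iterations with small steps by means of converse Lyapunov functions. In [10, Section 4.2] he adds line searches under two safeguards. The step size is never allowed below the small value supplied by the stability theory. A long step is taken only if the objective falls so far that the Lyapunov function cannot increase. The second safeguard, inequality (32) of [10], involves the optimal value and bounds on a Lyapunov function that is generally unknown. We ask what remains of the guarantee when it is replaced by a computable test, namely that of Armijo [1] or the test for serious steps in bundle methods [8].

The closest analyses known to us control long steps by keeping them short. Hishinuma and Iiduka [7] run an Armijo search over an interval of step sizes and fall back on its lower end, assuming that the ratio of the two ends tends to one. Ferreira et al. [4] relax the Armijo test by an additive term and keep the step below a multiple of that term.

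Without line searches, the last iterate can be worse than the best one by a logarithmic factor [6], [11]. Beretta et al. [3] give dimension-dependent upper and lower bounds for the last iterate with a constant step size. We claim nothing new in that case.

### 1.2 Contribution

We first show that the computable tests are safe for convex Lipschitz functions in every fixed dimension. No upper limit on the step size is needed. The asymptotic error is at most $2^nc^{1-n}\tau L^2$. If the initial sublevel set is bounded, a suitable $\tau$ gives the $N$th iterate an error of order $N^{-1/2}$, with a constant depending on $n$ and $c$. The proof counts vectors with pairwise negative inner products.

We then show that the exponential factor is real. With $\varepsilon$-subgradients, the power $c^{1-n}$ is attained by weighted $\ell_1$ norms. With exact gradients, ordinary backtracking and $c\le10^{-3}$, each additional pair of variables multiplies the error of our example by at least $1/(600c)$, provided the first trial step is large enough. For the customary value $c=10^{-4}$ the multiplier is 32. This example is a periodic orbit that persists on an open set of initial points, so no choice of Lyapunov function can remove the loss.

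Section 2 fixes the algorithm and notation. Section 3 proves the upper bounds, including a dimension-free bound for exact subgradients and $c\ge3/8$. Section 4 gives the two examples.

## 2 Definitions

We write $|\cdot|$ for the Euclidean norm and $|x|_{\mathcal A}$ for the distance from $x$ to a closed set $\mathcal A$. The following is in force throughout.

**Assumption 1** *The function $f:\mathbb R^n\to\mathbb R$ is convex and $L$-Lipschitz and has a minimizer $x^*$. The constants $\tau>0$ and $c\in(0,1)$ are fixed.*

For $\varepsilon\ge0$, the **$\varepsilon$-subdifferential** $\partial_\varepsilon f(x)$ is the set of vectors $g$ with $f(y)\ge f(x)+\langle g,y-x\rangle-\varepsilon$ for all $y$. We put $\partial f:=\partial_0f$.

A sequence $x_{k+1}=x_k-t_kg_k$ with $g_k\in\partial_{\varepsilon_k}f(x_k)$ is **admissible** if each step is of one of two kinds:

1. a **short step**, with $t_k=\tau$ and $\varepsilon_k=0$;
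2. a **tested step**, with $t_k\ge\tau$ and
$$f(x_{k+1})\le f(x_k)-c\,(t_k|g_k|^2+\varepsilon_k).\tag{1}$$

The quantity in parentheses is the decrease predicted by the affine minorant defined by $g_k$ and $\varepsilon_k$. We call $t_k$ the **size** of the step. The sequence is **exact** if every $\varepsilon_k$ is zero, in which case (1) is the Armijo test. The main example is the following, where $B$ is a positive integer.

**Backtracking algorithm:** *Take $g_k\in\partial f(x_k)$. Let $t_k$ be the first of $2^B\tau,2^{B-1}\tau,\dots,2\tau$ that satisfies (1) with $\varepsilon_k=0$. If none does, let $t_k=\tau$.*

We use the notation
$$\kappa:=\tau L^2,\qquad \Delta_k:=f(x_k)-f(x^*),\qquad \theta_k:=t_k|g_k|^2+2\varepsilon_k .$$
Expanding a square gives, for every $y$,
$$|x_{k+1}-y|^2\le|x_k-y|^2+t_k\big[\theta_k-2(f(x_k)-f(y))\big].\tag{2}$$
Moreover,
$$\begin{aligned}&\theta_k\le\kappa\ \text{ and }\ \Delta_{k+1}\le\Delta_k+\kappa&&\text{for a short step},\\ &\theta_k\le 2(\Delta_k-\Delta_{k+1})/c&&\text{for a tested step}.\end{aligned}\tag{3}$$

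Finally, set $a_0:=0$ and $a_m:=2^mc^{1-m}\kappa$ for $m\ge1$. Then
$$\max\{a_m+2\kappa,\ 2a_m/c\}\le a_{m+1}\qquad\forall m\ge0.\tag{4}$$

## 3 Upper bounds

### 3.1 How far the objective can rise

**Proposition 1** *For every admissible sequence and all $j<k$,*
$$\Delta_k\le\max\{\Delta_j+a_{n-1},\ a_n\}.$$

**Remark 3.1** An observed increase of more than $a_{n-1}$, over any number of steps, therefore certifies $\Delta_k\le a_n$. This is a counterpart of the stopping test in [10, Proposition 2] that remains valid with line searches. ■

**Proof.** Suppose the inequality fails. Let $e$ be the first index in $[j,k]$ at which $\Delta_i$ is largest. Call $f(x_e)-f(y)$ the *depth* of a point $y$, and let $h_i$ be the depth of $x_i$. Then $h_i>0$ for $j\le i<e$, $h_j>a_{n-1}$, and $x^*$ has depth greater than $a_n$.

For $m=0,\dots,n-1$, let $j_m$ be the last index in $[j,e)$ with $h_{j_m}>a_m$, and put $v_m:=x_{j_m}-x_e$. Put $v_n:=x^*-x_e$. Thus $x_e+v_m$ has depth greater than $a_m$ for $0\le m\le n$.

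Fix $m<n$, write $l:=j_m$, and let $y$ have depth $h>a_{m+1}$. Sum (2) over $l\le i<e$, once with the point $y$ and once with the point $x_l$:
$$\begin{aligned}|x_e-y|^2-|x_l-y|^2&\le\textstyle\sum_i t_i(\theta_i+2h_i-2h),\\ |x_e-x_l|^2&\le\textstyle\sum_i t_i(\theta_i+2h_i-2h_l).\end{aligned}$$
Half the sum of these inequalities is
$$\langle v_m,y-x_e\rangle\le\sum_{i=l}^{e-1}t_i\big[(\theta_i+2h_i-h_l)-h\big].\tag{5}$$

For each $i$ in this sum, the choice of $l$ gives $h_{i+1}\le a_m$ and $h_i\le h_l$. If step $i$ is short, (3) yields
$$\theta_i+2h_i-h_l\le\kappa+h_i\le a_m+2\kappa .$$
If step $i$ is tested, (3) yields
$$\theta_i+2h_i-h_l\le 2(h_{i+1}-h_i)/c+2h_i\le2a_m/c .$$
By (4), the right side of (5) is negative. Taking $y=x_e+v_{m'}$ with $m'>m$ shows that $v_0,\dots,v_n$ have pairwise negative inner products. Also, any $g\in\partial f(x_e)$ satisfies $\langle g,v_m\rangle\le f(x_e+v_m)-f(x_e)<0$ for all $m$.

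A classical argument shows that this is impossible in $\mathbb R^n$. A linear dependence among $v_0,\dots,v_n$ can be written as
$$w:=\sum_{m\in P}\alpha_mv_m=\sum_{m\in Q}\alpha_mv_m$$
with positive coefficients, $P$ nonempty, and $P\cap Q=\emptyset$. Pairing the two sums gives $|w|^2\le0$, whereas the first sum gives $\langle g,w\rangle<0$. ■

### 3.2 Convergence in fixed dimension

**Theorem 1** *Every admissible sequence satisfies*
$$\limsup_{k\to\infty}\Delta_k\le 2^nc^{1-n}\tau L^2 .\tag{6}$$
*If $\{x:f(x)\le f(x_0)\}$ lies in the ball of radius $R$ about $x^*$, then for all $N\ge1$,*
$$\Delta_N\le\max\Big\{2^{n+1}c^{1-n}\tau L^2,\ \frac{22R^2}{c\,\tau N}\Big\}.\tag{7}$$

**Remark 3.2** With $\tau=R/(L\sqrt N)$, the right side of (7) is $LR/\sqrt N$ times a constant depending only on $n$ and $c$. ■

**Proof.** By Proposition 1, $b:=\limsup\Delta_k$ is finite. Suppose $b>a_n$. The same proposition then gives $\Delta_j\ge b-a_{n-1}$ for all $j$. Hence $\limsup(\Delta_k-\Delta_{k+1})\le a_{n-1}$, and (3) and (4) give $\limsup\theta_k\le a_n$. On the other hand, $2\Delta_k\ge2b-a_n>a_n$ for all $k$. By (2) and $t_k\ge\tau$, the quantity $|x_k-x^*|^2$ eventually decreases by a fixed positive amount at each step. This contradiction proves (6).

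For (7), now let $b:=\Delta_N$ and suppose $b>2a_n$. Put $a:=a_{n-1}$, so that $a\le cb/4$. Proposition 1 gives $\Delta_j\ge b-a\ge3b/4>a_n$ for all $j\le N$. Applying it again, we obtain
$$\Delta_k\le\Delta_j+a\quad\text{and}\quad a\le c\Delta_j/3\qquad(0\le j\le k\le N).\tag{8}$$
In particular $\Delta_k\le\frac43\Delta_0$, so convexity gives $|x_k-x^*|\le R':=\frac43R$. Since $\Delta_k>2\kappa$, we also have $2\tau\Delta_k\le\Delta_k^2/L^2\le R'^2$.

Split $0,\dots,N$ into consecutive runs, ending a run at $N$ and at each $k<N$ with $\theta_k>\Delta_k$. Let $b_1,\dots,b_r=b$ be the values of $\Delta$ at the ends of the runs. A step with $\theta_k>\Delta_k$ is tested and satisfies $\Delta_{k+1}\le(1-c/2)\Delta_k$. So (8) gives
$$b_{s+1}\le(1-c/6)\,b_s.$$

At every other index of run $s$, (2) and (8) show that $|x_k-x^*|^2$ decreases by at least $\tau\Delta_k\ge\frac23\tau b_s$. The run therefore has at most $1+3R'^2/(2\tau b_s)\le2R'^2/(\tau b_s)$ indices. Summing the geometric series gives $N\le12R'^2/(c\tau b)\le22R^2/(c\tau b)$. ■

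### 3.3 A Lyapunov function for large $c$

For exact sequences with $c\ge1/2$, it is immediate from (1) and (2) that tested steps do not increase $|x_k-x^*|$. Below $1/2$ this fails, but another Lyapunov function is available down to $3/8$. The smallness of $c$ in Theorem 3 below thus cannot be dropped.

**Proposition 2** *If $c\ge3/8$, every exact admissible sequence satisfies $\liminf\Delta_k\le2\tau L^2$, whatever the dimension.*

**Proof.** Define
$$V(x):=\int_{f(x^*)}^\infty|x|^2_{\{f\le u\}}\,du .$$
Consider a step with $\Delta_k\ge2\kappa$, and drop the index from $\Delta_k,\theta_k,t_k,g_k$. Let $u=f(x_k)-h$ with $0\le h\le\Delta$. By (2), the step increases the integrand at $u$ by at most $t(\theta-2h)$. By the subgradient inequality, the integrand before the step is at least $h^2/|g|^2=th^2/\theta$.

After a tested step the integrand vanishes for $h\le3\theta/8$, and $3\theta/8\le\Delta$. So $V$ changes by at most
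$$t\int_{3\theta/8}^{\Delta}(\theta-2h)\,dh-\frac t\theta\int_0^{3\theta/8}h^2\,dh=t\Big(\theta\Delta-\Delta^2-\frac{129}{512}\theta^2\Big)\le-\frac{t\Delta^2}{129}.$$
After a short step, the levels above $f(x_k)$ contribute at most $\kappa\cdot\tau^2L^2=\tau\kappa^2$. So $V$ changes by at most $\tau(\kappa\Delta-\Delta^2+\kappa^2)\le-\tau\Delta^2/4$.

Since $V$ is finite and nonnegative, $\Delta_k\ge2\kappa$ cannot hold for all large $k$. ■

## 4 Lower bounds

### 4.1 The power $c^{1-n}$ is attained

**Theorem 2** *Let $n\ge2$, $c,\eta\in(0,1)$ and $\tau,L>0$. There are an $L$-Lipschitz function $f(x)=\sum_{i=1}^n\mu_i|x^{(i)}|$, with all $\mu_i>0$, and an admissible sequence starting at its minimizer, such that*
$$\limsup\Delta_k\ge(1-\eta)c^{1-n}\tau L^2,\qquad\liminf\Delta_k\ge(1-\eta)(1-c)c^{1-n}\tau L^2 .$$

**Proof.** For such a function, any move from $x$ to a point $x'$ with $f(x')<(1-c)f(x)$ can be made as a tested step. Indeed, $g:=(x-x')/t$ lies in $\partial f(0)$ for large $t$. Hence $g\in\partial_\varepsilon f(x)$ with $\varepsilon:=f(x)-\langle g,x\rangle$. As $t\to\infty$ we have $t|g|^2+\varepsilon\to f(x)$, so (1) holds for large $t$.

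We construct, by induction on $n$, weights with $\sum\mu_i^2<L^2$ and a finite admissible path from $0$ to a point whose value is arbitrarily close to, or above, $c^{1-n}\kappa$. For $n=1$, one short step with $g=\mu_1$ reaches the value $\tau\mu_1^2$, and $\mu_1$ can be taken close to $L$.

Suppose a path in $\mathbb R^{n-1}$ reaches the value $H>0$, and let $D$ be the sum of its step sizes. Append a term $\mu|z|$ to the function, and define
$$H':=H-2\mu^2D,\qquad A_0:=0,\qquad A_{s+1}:=(1-c)(A_s+H').$$
Take $\mu>0$ so small that the bound on the weights persists and $A_1\ge\mu^2D$. Then $A_s$ increases to $(1-c)H'/c$.

Round $s$ starts at $(0,A_s/\mu)$ and follows the given path. The last component of each $g_k$ is $0$ if $s=0$, and $\mu$ otherwise. In the latter case $z$ stays nonnegative, and the new variable adds $t_k\mu^2$ both to the decrease of $f$ and to $t_k|g_k|^2$. So the steps remain admissible. The path ends at a value greater than $A_s+H'$. By the first paragraph, one tested step then leads to $(0,A_{s+1}/\mu)$.

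The resulting sequence satisfies
$$\limsup\Delta_k\ge H'/c,\qquad \liminf\Delta_k\ge(1-c)H'/c-\mu^2D.$$
Truncating it continues the induction. Taking $H$ close enough to $c^{2-n}\kappa$, and then $\mu$ small enough, proves the theorem. ■

### 4.2 Cycles of the backtracking algorithm

Theorem 2 lets an adversary choose the step sizes and the $\varepsilon$-subgradients. In the next example the function and the initial point determine every step.

**Theorem 3** *Let $0<c\le10^{-3}$, and let $K$ be the largest power of two not exceeding $1/(150c)$. Let $\tau,L>0$, and let the integers $m\ge1$ and $B$ satisfy $2^B\ge128K(128K^2)^m$. Then there are a convex, $L$-Lipschitz function on $\mathbb R^{2m+4}$ with compact sublevel sets, and a nonempty open set of initial points, from which the backtracking algorithm is periodic, visits only points of differentiability, and satisfies*
$$\Delta_k\ge\tfrac1{100}(K/2)^m\,\tau L^2\ge\tfrac1{100}(600c)^{-m}\,\tau L^2\qquad\forall k .$$

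**Remark 4.1** The variables come in pairs $(y_i,z_i)$. The variable $z_i$ changes sign $6K$ times with growing amplitude, and each increase is paid for by a simultaneous decrease in $y_i$. The accumulated value then passes to $y_i$, and from there to $y_{i+1}$, where it pays for one sign change of $z_{i+1}$. For the general use of cycles and convex interpolation in counterexamples, see [5]. ■

**Proof.** Replacing $f$ by $x\mapsto\tau\alpha^2f(x/(\tau\alpha))$, with $\alpha=L/1.1$, shows that it suffices to treat $\tau=1$ and $L=1.1$. Note that $K\ge4$.

*Step 1: the function.* Put $J:=6K$. For $i=1,\dots,m+1$ define
$$T_i:=128K(128K^2)^{i-1},\qquad E_i:=\frac{(K/2)^{i-1}}{128K},\qquad\sigma_i:=\sqrt{E_i/T_i}.$$
Thus $\sigma_1=1/(128K)$ and $\sigma_{i+1}^2=\sigma_i^2/(256K)$. Also define
$$S_1:=1,\qquad S_{i+1}:=J(S_i+T_i)+T_i/4+KT_i .$$
We have $2JS_i\le T_i$. This is clear for $i=1$. If it holds for $i$, then $S_{i+1}\le8KT_i$, and so $2JS_{i+1}\le96K^2T_i\le T_{i+1}$.

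Let $\omega_i,\zeta_i>0$ be determined by $\zeta_i=\omega_i(S_i+T_i)$ and $\omega_i\zeta_i=E_i/(5J)$. Then
$$2J\omega_iS_i\le\omega_iT_i\le\zeta_i\le2\omega_iT_i,\qquad(2J\omega_i)^2\le4.8K\sigma_i^2 .\tag{9}$$

On $\mathbb R^{2m+2}$ define
$$\phi:=\sum_{i=1}^{m+1}\big(\chi_i(y_i)+\psi_i(z_i)\big),\qquad\chi_i(y):=\sigma_i\max\{y,-128Ky\}.$$
For $i\le m$, $\psi_i$ is the even convex function with $\psi_i(0)=0$ that has slope $(2j+1)\omega_i$ on $[(j-1)\zeta_i,j\zeta_i]$ for $j=1,\dots,J$, and slope $8J\omega_i$ beyond $J\zeta_i$. For $i=m+1$, $\psi_i(z):=2J\omega_i|z|$.

The function $\phi$ is nonnegative, vanishes at $0$, and has compact sublevel sets. By (9), its squared Lipschitz constant is at most $\sum_i((128K)^2+77K)\sigma_i^2<1.01$.

*Step 2: the cycle.* We define a **lap of level $i$** recursively. It begins and ends with $y_1,\dots,y_i$ and $z_1,\dots,z_{i-1}$ equal to zero, and consists of:

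(a) if $i>1$, $J$ laps of level $i-1$, which take $|z_{i-1}|$ from $0$ to $J\zeta_{i-1}$;

(b) if $i>1$, a *release* of size $T_{i-1}/4$, which sends $z_{i-1}$ to $0$ and sends $y_{i-1}$ from $0$ to $K\sigma_{i-1}T_{i-1}$;

(c) a *transfer* of size $T_i/(128K)$, which sends $y_i$ from $0$ to $\sigma_iT_i$ and, if $i>1$, sends $y_{i-1}$ to $0$;

(d) a *flip* of size $T_i$, which sends $y_i$ to $0$.

All sizes are powers of two, at least $1$ and at most $2^B$. The sizes in (a)–(c) add up to $S_i$. During the lap, the $z_i$-component of $g_k$ is chosen as follows.

- If $i\le m$ and the lap starts at $z_i=0$, the component is $0$ in (a)–(c) and $-\zeta_i/T_i$ in (d). The lap ends at $z_i=\zeta_i$.
- If $i\le m$ and the lap starts at $z_i=\pm j\zeta_i$ with $1\le j<J$, the component is $\pm(2j+1)\omega_i$ throughout. The lap ends at $\mp(j+1)\zeta_i$.
- If $i=m+1$, the lap starts at $z_i=\pm J\zeta_i$ and the component is $\pm2J\omega_i$ throughout. The lap ends at $\mp J\zeta_i$.

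Components not specified by these rules are zero, and their variables are then at zero.

We check that these vectors are subgradients of $\phi$. By (9), $z_i$ moves by at most $\zeta_i$ during (a)–(c). It therefore stays at zero or in the linear piece whose slope is being used. We say that $z_i$ *drifts* during these steps. The remaining nonzero components are:

- $-128K\sigma_i$ or $-4K\sigma_i$ at $y_i=0$, and $\sigma_i$ at $y_i>0$;
- $-\zeta_i/T_i\in[-2\omega_i,0]$ at $z_i=0$;
- $\pm4J\zeta_i/T_i$ at $z_i=\pm J\zeta_i$, with magnitude in $[4J\omega_i,8J\omega_i]$.

Each lies in the subdifferential of the corresponding term.

A lap of level $i+1$ has three steps more than $J$ laps of level $i$. So the number $P$ of steps in a lap of level $m+1$ is odd. Repeating these laps gives a sequence $(x_k,g_k,t_k)$ of period $2P$, in which $x_{k+P}$ differs from $x_k$ only in the sign of $z_{m+1}$. Since $|z_{m+1}|\ge(J-1)\zeta_{m+1}$ at every iterate,
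$$\phi(x_k)\ge\tfrac25(J-1)E_{m+1}\ge2KE_{m+1}=(K/2)^m/64 .\tag{10}$$

*Step 3: the chosen sizes are accepted.* The transfers of level 1 are short steps. We show that every other step satisfies (1) strictly. A drifting variable adds the same nonnegative amount to the decrease of $\phi$ and to $t_k|g_k|^2$, so it may be ignored. For the other variables we have:

| step | decrease is at least | $t_k\lvert g_k\rvert^2$ is at most |
|---|---|---|
| release of $z_i$ | $KE_i/5$ | $7K^2E_i$ |
| transfer to $y_i$, $i>1$ | $E_i$ | $(128K+2)E_i$ |
| flip of level $i$ | $E_i/5$ | $6KE_i$ |

In a release, $\psi_i$ falls by $J(J+2)\omega_i\zeta_i\ge6KE_i/5$ and $\chi_i$ rises by $KE_i$. By (9),
$$t_k|g_k|^2=4J^2\zeta_i^2/T_i+4K^2E_i\le(9.6K+4K^2)E_i.$$

In a transfer, $\chi_{i-1}$ falls by $KE_{i-1}=2E_i$ and $\chi_i$ rises by $E_i$. The two variables contribute $2E_i$ and $128KE_i$ to $t_k|g_k|^2$.

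In a flip, $\chi_i$ falls by $E_i$. If $i\le m$ and the lap started at $|z_i|=j\zeta_i$, then $\psi_i$ rises by at most $(4j+4)\omega_i\zeta_i$. If $i=m+1$, it rises by at most $2J\omega_i\zeta_i$. Both amounts are at most $4J\omega_i\zeta_i=4E_i/5$. By (9), $t_k|g_k|^2\le(1+4.8K)E_i$.

In each row the ratio of the two entries is less than $150K\le1/c$, as required.

*Step 4: larger sizes are rejected.* We claim that
$$\phi(x_k-2t_kg_k)>\phi(x_k)\qquad\forall k.\tag{11}$$
By convexity and (9), in the doubled step the drifting variables $z_j$ with $j\ge i$ lower $\phi$ by at most $10K\sigma_i^2t_k$. Those with $j>i$ lower it by at most $\sigma_i^2t_k$.

- In a doubled transfer to $y_i$, the term $\chi_i$ gains $256K\sigma_i^2t_k$. If $i>1$, then $y_{i-1}$ changes sign, which does not lower $\chi_{i-1}$. The $z_j$ with $j\ge i$ drift.
- In a doubled release of $z_i$, the term $\chi_i$ gains $8K\sigma_i^2t_k$ and $\psi_i$ is unchanged. Only the $z_j$ with $j>i$ drift.
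- In a doubled flip of level $i$, the term $\chi_i$ gains $(128K-1)\sigma_i^2t_k$ and $|z_i|$ does not decrease. Only the $z_j$ with $j>i$ drift.

This proves (11). By convexity, $\phi(x_k-sg_k)\ge\phi(x_k-2t_kg_k)$ for all $s\ge2t_k$.

*Step 5: making the subgradients unique.* We add a variable $p\in\mathbb R^2$. For small $\rho>0$, put
$$p_k:=\rho(\cos k\beta,\sin k\beta),\qquad \beta:=\pi(P-1)/P.$$
Since $P$ is odd, $p_k$ has least period $P$ and runs through the vertices of a regular $P$-gon. Moreover, $|p_k-p_{k+1}|$ is the largest distance between two vertices. Expanding $|p_j-p_{k+1}|^2\le|p_k-p_{k+1}|^2$ gives
$$\langle p_k-p_{k+1},p_j-p_k\rangle\le-\tfrac12|p_j-p_k|^2 .\tag{12}$$
Define
$$\begin{aligned}\ell_k(x,p)&:=\phi(x_k)+\langle g_k,x-x_k\rangle+\langle p_k-p_{k+1},p-p_k\rangle/t_k,\\ f(x,p)&:=\max\big\{\phi(x)-\rho,\ \ell_0(x,p),\dots,\ell_{2P-1}(x,p)\big\}.\end{aligned}$$

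For distinct $j,k\in[0,2P)$ we have $\ell_k(x_j,p_j)<\phi(x_j)$. If $|j-k|\ne P$, this follows from the subgradient inequality and (12). If $|j-k|=P$, the difference is $2\psi_{m+1}(z_{m+1})>0$. Hence $f=\ell_k$ near $(x_k,p_k)$, and the gradient step of size $t_k$ from that point leads to $(x_{k+1},p_{k+1})$.

The bound $f\ge\phi-\rho$ confines $x$ on each sublevel set of $f$. The functions $\ell_k$ then confine $p$, because the directions $p_k-p_{k+1}$ positively span the plane. So the sublevel sets are compact. Also $\min f\le f(0,p_0)\le0$ by (12).

Take $\rho$ small enough that $f$ is $1.1$-Lipschitz, that the strict inequalities of Step 3 persist, and that $\rho$ is less than each of the finitely many margins in (11). Every trial size $s\ge2t_k$ then strictly increases $f$. The backtracking algorithm therefore generates $(x_k,p_k)$.

This behavior rests on finitely many strict inequalities, and $f$ is affine near each iterate. A sufficiently small translation of the initial point thus translates the whole orbit. The stated bound follows from (10), since $64\cdot1.1^2<100$ and $K>1/(300c)$. ■

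## 5 Conclusion

For convex Lipschitz functions and the Euclidean metric, the line search safeguard of [10] can be replaced by a computable sufficient decrease test, and the asymptotic error remains proportional to the minimum step size. With $\varepsilon$-subgradients, the worst-case error lies between $c^{1-n}\tau L^2$ and $2^nc^{1-n}\tau L^2$.

Two questions about exact subgradients are not settled here. For even $n\ge6$ and $c\to0$, we have placed the power of $1/c$ only between $n/2-2$ and $n-1$. We also do not know where the error of the best iterate changes from exponential in the dimension, as it is for $c\le10^{-3}$, to independent of it, as it is for $c\ge3/8$.

## References

[1] L. Armijo. Minimization of functions having Lipschitz continuous first partial derivatives. *Pacific J. Math.*, 16 (1966), 1–3.

[2] A. Asl and M.L. Overton. Analysis of the gradient method with an Armijo–Wolfe line search on a class of non-smooth convex functions. *Optimization Methods and Software*, 35 (2020), 223–242.

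[3] G. Beretta, T. Cesari, R. Colomboni and A. Paudice. A minimax analysis of the last iterate of the subgradient method in finite dimension. arXiv:2607.15980, 2026.

[4] O.P. Ferreira, G.N. Grapiglia, E.M. Santos and J.C.O. Souza. A subgradient method with non-monotone line search. *Computational Optimization and Applications*, 84 (2023), 397–420.

[5] B. Goujaud, A. Dieuleveut and A. Taylor. Counter-examples in first-order optimization: a constructive approach. arXiv:2303.10503, 2023.

[6] N.J.A. Harvey, C. Liaw, Y. Plan and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. *Conference on Learning Theory*, 2019.

[7] K. Hishinuma and H. Iiduka. Incremental and parallel line search subgradient methods for constrained nonsmooth convex optimization. arXiv:1605.03738, 2016.

[8] K.C. Kiwiel. *Methods of descent for nondifferentiable optimization*. Springer-Verlag, Berlin, 1985.

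[9] N.Z. Shor. *Minimization methods for non-differentiable functions*. Springer-Verlag, Berlin, 1985.

[10] A.R. Teel. Lyapunov methods in nonsmooth optimization, Part I: Quasi-Newton algorithms for Lipschitz, regular functions. *39th IEEE Conference on Decision and Control*, Sydney, 2000.

[11] M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.
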